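# A Short Proof of Exact Reconstruction by Log-Sum Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shen, Fang and Li proved that log-sum minimization recovers a $K$-sparse signal if $\delta_{3K}<1$ and the regularization parameter lies below an explicit threshold. This note derives their theorem from one scalar inequality, the concavity of the logarithm, and the definition of $\delta_{3K}$. The proof needs no sorting, no block decomposition, and no case analysis on the support. It also allows a wider range of regularization parameters, and this range does not depend on the signal length.**

***Index Terms*—Compressed sensing, log-sum penalty, restricted isometry constant.**

## I. Introduction

Compressed sensing asks for a sparse vector $\boldsymbol x\in\mathbb R^n$ to be determined from $\boldsymbol{Ax}$, where $\boldsymbol A\in\mathbb R^{m\times n}$ has few rows. Guarantees are often stated through the restricted isometry constant $\delta_s$ of [1], the least number for which

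$$(1-\delta_s)\|\boldsymbol v\|_2^2\le\|\boldsymbol{Av}\|_2^2\le(1+\delta_s)\|\boldsymbol v\|_2^2 \tag{1}$$

whenever $\boldsymbol v$ has at most $s$ nonzero entries. The classical reconstruction method minimizes the $\ell_1$-norm [1], [2]. Its reweighted variant [3] is a descent method for the log-sum problem

$$\min_{\boldsymbol z}\quad J(\boldsymbol z)=\sum_{i=1}^n\log(|z_i|+\epsilon)\quad\text{s.t.}\quad \boldsymbol{Az}=\boldsymbol{Ax}, \tag{2}$$

where $\epsilon>0$. Shen, Fang and Li [4] showed that a $K$-sparse $\boldsymbol x$ is the solution of (2) when $\delta_{3K}<1$ and $\epsilon$ meets an explicit bound. Their proof sorts the error vector into blocks to bound $2K$ of its entries from below. It then divides the support according to whether the relative error exceeds a parameter $\tau$, and proves a separate product inequality for each part. We give a direct argument that dispenses with these steps.

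We know of no other proof of the bound in [4], although several works treat related questions. Woodworth and Chartrand [5] have a short recovery proof for a class of concave penalties. It assumes that any $m$ columns of $\boldsymbol A$ are independent, and its condition involves the extreme nonzero magnitudes of all feasible $m$-sparse vectors. Pan, Hou and Zhang [6] use sorted blocks to obtain error bounds for log-sum penalized least squares. Mukhopadhyay [7] gives isometry conditions that are uniform in the signal amplitudes, and so do not relax as $\epsilon$ decreases. Phase transitions for random problems are studied in [8].

## II. Condition for Exact Reconstruction

The following statement contains [4, Theorem 1] as its second assertion.

*Theorem 1:* Suppose that $\boldsymbol x\in\mathbb R^n$ has support $T$ of size $K\ge1$ and that $\boldsymbol A$ satisfies $\delta_{3K}<1$. Write $x_{\min}\triangleq\min_{i\in T}|x_i|$. If

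$$\frac{x_{\min}}{\epsilon}>\frac{8K}{1-\delta_{3K}}, \tag{3}$$

then $\boldsymbol x$ is the unique global minimizer of (2). In particular, this conclusion holds if

$$\frac{x_{\min}}{\epsilon}>\min_{0<\tau<1}\max\left\{\frac{(1/\beta)-1}{1-\tau},\ \frac{2}{(\beta\tau)^2}\right\}, \tag{4}$$

where

$$\beta\triangleq\frac{\sqrt{1-\delta_{3K}}}{2\sqrt K\,(L-1)},\qquad L\triangleq\left\lceil\frac{n-K}{2K}\right\rceil .$$

*Remark 1:* The assumption $\delta_{3K}<1$ is already implicit in (4), which requires $\beta$ to be real and nonzero. If $L\le1$, then $n\le3K$, so $\boldsymbol A$ is injective by (1) and $\boldsymbol x$ is the only feasible point. We may therefore assume $L\ge2$ from now on.

*Remark 2:* The threshold in (4) is at least $(L-1)^2$ times the one in (3). The factor $K$ in (3) can also be removed: the Appendix shows that $x_{\min}/\epsilon>4/(1-\delta_{3K})$ suffices. The proof of Theorem 1 does not use the Appendix.

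*Remark 3:* Several ingredients below have earlier sources. Weighing the $K$ entries on the support against $2K$ entries off it is the idea of [4]. Comparing the images of the large and small parts of a null vector goes back to [2], and Cai and Zhang [9] separate those parts by a threshold. Using concavity to turn a penalty bound into a norm bound is familiar from concave regularization, as in [10]. The simplification comes from combining these with inequality (5), which holds for errors of every size.

## III. Proof of Theorem 1

For every $\tau\in(0,1)$,

$$\frac{2}{(\beta\tau)^2}\ge\frac{2}{\beta^2}=\frac{8K(L-1)^2}{1-\delta_{3K}}\ge\frac{8K}{1-\delta_{3K}},$$

so (4) implies (3). Assume (3). Dividing $\boldsymbol x$, $\boldsymbol z$ and $\epsilon$ by $\epsilon$ changes $J$ only by an additive constant, so we may take $\epsilon=1$.

Let $\boldsymbol z$ be feasible with $J(\boldsymbol z)\le J(\boldsymbol x)$. We must show that $\boldsymbol h\triangleq\boldsymbol z-\boldsymbol x$ vanishes. Let $\boldsymbol h_S$ denote $\boldsymbol h$ with its entries outside $S$ set to zero, and put

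$$t\triangleq\frac{\|\boldsymbol h_T\|_2}{\sqrt{Kx_{\min}}}.$$

For $i\in T$, let $p_i=\sqrt{1+|x_i|}$ and $q_i=\sqrt{1+|z_i|}$. Since $p_i^2-q_i^2\le|h_i|$ and $q_i(p_i+q_i)\ge p_i\ge\sqrt{x_{\min}}$, we have

$$\frac{p_i}{q_i}=1+\frac{p_i^2-q_i^2}{q_i(p_i+q_i)}\le1+\frac{|h_i|}{\sqrt{x_{\min}}}. \tag{5}$$

As $\|\boldsymbol h_T\|_1\le\sqrt K\|\boldsymbol h_T\|_2$, these $K$ ratios have average at most $1+t$. Hence

$$\sum_{i\notin T}\log(1+|h_i|)\le2\sum_{i\in T}\log\frac{p_i}{q_i}\le2K\log(1+t), \tag{6}$$

where the first inequality restates $J(\boldsymbol z)\le J(\boldsymbol x)$ and the second is Jensen's inequality. If $t=0$, then $\boldsymbol h_T=\boldsymbol 0$, and (6) gives $\boldsymbol h=\boldsymbol 0$.

Suppose instead that $t>0$, and let $R\triangleq\{i\notin T:|h_i|\le t\}$. Each index outside $T\cup R$ contributes at least $\log(1+t)$ to the left side of (6). By concavity, each $i\in R$ contributes at least $(|h_i|/t)\log(1+t)$. Therefore

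$$|R^c|\le K+2K=3K,\qquad\|\boldsymbol h_R\|_1\le2Kt. \tag{7}$$

It follows that

$$\sqrt{1-\delta_{3K}}\,\|\boldsymbol h_T\|_2\overset{(a)}{\le}\|\boldsymbol{Ah}_{R^c}\|_2\overset{(b)}{=}\|\boldsymbol{Ah}_R\|_2\overset{(c)}{\le}\sqrt2\,\|\boldsymbol h_R\|_1\le2\sqrt2\,Kt. \tag{8}$$

Here (a) uses (1), (7) and $T\subseteq R^c$, and (b) uses $\boldsymbol{Ah}=\boldsymbol 0$. Step (c) holds because every column of $\boldsymbol A$ has norm at most $\sqrt2$, by (1).

Squaring (8) and substituting $\|\boldsymbol h_T\|_2^2=Kx_{\min}t^2$ gives $(1-\delta_{3K})\,x_{\min}\le8K$, which contradicts (3). ■

## IV. Conclusions

The reconstruction theorem of Shen, Fang and Li follows from a difference of squares and a single threshold on the error vector. The same argument removes the signal length from the admissible range of $\epsilon$.

## Appendix
### Proof of the Refinement in Remark 2

We keep the notation of Section III and show that

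$$\|\boldsymbol{Ah}_R\|_2\le2\sqrt K\,t. \tag{9}$$

This also follows from the sparse representation of a polytope in [9], but we verify it directly.

Choose a unit vector $\boldsymbol u$ with $\boldsymbol u^\top\boldsymbol{Ah}_R=\|\boldsymbol{Ah}_R\|_2$, and set $\boldsymbol g=\boldsymbol A^\top\boldsymbol u$. Let $S$ index $2K$ entries of $\boldsymbol g$ of largest magnitude, and let $\lambda=\min_{i\in S}|g_i|$. By (7) and the bound $|h_i|\le t$ on $R$,

$$\|\boldsymbol{Ah}_R\|_2\le\sum_{i\in R}|h_i||g_i|\le\lambda\|\boldsymbol h_R\|_1+t\sum_{i\in S}(|g_i|-\lambda)\le t\sum_{i\in S}|g_i|.$$

The last sum equals $\boldsymbol u^\top\boldsymbol{Av}$, where $v_i=\operatorname{sign}(g_i)$ on $S$ and $v_i=0$ elsewhere. By (1), it is at most $\sqrt2\,\|\boldsymbol v\|_2\le2\sqrt K$, which proves (9).

Using (9) in place of the last two steps of (8) gives $(1-\delta_{3K})\,x_{\min}\le4$ whenever $t>0$. Hence $\boldsymbol x$ is the unique global minimizer of (2) as soon as $x_{\min}/\epsilon>4/(1-\delta_{3K})$. ■
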